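# Traffic Equilibria Obtained via Sheared Cost Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main existence theorem of Hall and Peterson concerns roadway networks whose link costs and travel demands are described by "complete nondecreasing curves" that attain every real height. It asserts that such a network has a "demand-equilibrium" whenever it has a feasible flow. Costs may jump (the equilibrium cost may then lie within the jump) or blow up at a finite capacity, and demands may be fixed, elastic or multivalued.

This theorem is proved here in full by elementary calculus. A small "shear" turns each curve into the graph of a continuous function, and the sheared network is equilibrated by minimizing a differentiable function over an orthant. A comparison of signs with one feasible flow shows that these equilibria stay bounded as the shear is removed, and any limit point is an equilibrium of the original network.

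The proof uses no duality, separation or fixed-point theorem, no form of the Farkas lemma, and no reduction of the network.

**TABLE OF CONTENTS**

1. Introduction
2. The Model
3. The Sheared Network
4. A Boundedness Theorem
5. The Main Existence Theorem
6. Computational Considerations

## 1. Introduction.

A roadway network is in equilibrium when each commodity uses only its cheapest feasible paths, and its input flow agrees with its travel demand at the resulting cost. When the data are continuous functions defined for all non-negative flows, the method of Beckmann, McGuire and Winsten [1] applies directly: minimize a sum of integrals and read the equilibrium conditions from its partial derivatives. Hall and Peterson [4, Theorem 5] allow curves with vertical segments and bounded domains. A flow then no longer determines its costs, and the difficulty is to choose costs on all links at once so that the paths balance.

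Hall and Peterson make that choice through a dual pair of convex programs. They reduce the network to a "canonical" one, show that both programs survive the reduction, perturb a feasible flow into a relative interior, and apply Fenchel's duality theorem twice. Their result can also be deduced from Rockafellar's existence theorem for systems of monotone relations [10,12], which extends Minty's theorem on monotone networks [8], but that deduction leaves the whole difficulty inside the quoted theorem. The shortest direct alternative known to us minimizes the nondifferentiable Beckmann integral and then obtains the costs from subgradient calculus [11, sections 23 and 27]. It still requires a separation theorem or the Farkas lemma, together with an argument that deals with the endpoints of the domains.

The proof given here requires neither. It rests on the attainment of a minimum by a continuous function and on the extraction of convergent subsequences. Cost curves and demand curves are treated alike, and there are no separate cases for jumps, capacities, fixed demands or unusable links. The work done elsewhere by duality theory is done by the single chain of inequalities (8). The entire argument is in sections 3 through 5.

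The ingredients have precedents. The shear is Minty's parametrization of a monotone set [9], and the resulting function is the "Yosida approximation". The principle that bounded Yosida approximations yield an exact solution appears in Brézis, Crandall and Pazy [3]. Theorem 1 is the argument of [1], applied to the sheared curves. Theorem 2 adapts McShane's normalization of penalty multipliers [7], together with the observation of Hestenes [5] and of Bertsekas and Ozdaglar [2] that signs along the approximating sequence rule out degenerate multipliers for linear constraints. That observation is the closest earlier idea known to us. A related penalty treatment of linear programming duality is given by Korman, McCann and Seis [6]. Our contribution is to run the sign comparison on the curves themselves, where it needs only one feasible flow and gives the full theorem of [4].

## 2. The Model.

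This section restates the model of [4]. There are $n$ links. The first $r$ are "return links", one for each commodity, and the others are "real links". A feasible path followed by its commodity's return link is a "circuit". The $m$ circuits have incidence vectors $\delta^1,\ldots,\delta^m$ in Euclidean space $E_n$, and a circuit flow $z\in E_m$ generates the total flow

$$\Delta z=\sum_{j=1}^m z_j\delta^j .$$

### 2.1. The curves.

A set $\Gamma\subseteq E_2$ is *nondecreasing* if

$$(\xi-\xi')(\eta-\eta')\ge 0\qquad\text{for all }(\xi,\eta),(\xi',\eta')\in\Gamma. \tag{1}$$

It is a *complete nondecreasing curve* if, in addition, no further point can be adjoined to it without violating (1). Its *domain* and *range* are its projections on the first and second axes.

Each return link $k$ carries a complete nondecreasing curve $\Gamma_k$ with domain in $[0,\infty)$ and range $E_1$. Each real link $k$ has a capacity $b_k\in(0,+\infty]$ and a positive nondecreasing cost function $c_k$ on $[0,b_k)$, which is continuous at $0$ and tends to $+\infty$ at $b_k$. These are hypotheses $(H_1)$–$(H_6)$ of [4]. With the convention $c_k(0-)=-\infty$, the curve of a real link is

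$$\Gamma_k=\{(\xi,\eta)\mid 0\le\xi<b_k,\ \ c_k(\xi-)\le\eta\le c_k(\xi+)\}.$$

The construction of an equilibrium will use only the following property.

> **(H)** Every $\Gamma_k$ is a complete nondecreasing curve with range $E_1$, and every $\delta^j$ is a nonzero vector of zeros and ones.

Only the real links need checking. Their curves satisfy (1) because $c_k$ is nondecreasing, and the height $\eta$ is attained at $\xi=\inf\{t\mid c_k(t)>\eta\}$. Suppose that $(\xi,\eta)$ can be adjoined to $\Gamma_k$. Comparison with points at the heights $\eta\pm1$ gives $0\le\xi<b_k$, and comparison with the points $(t,c_k(t))$ gives $c_k(\xi-)\le\eta\le c_k(\xi+)$. Thus $\Gamma_k$ is complete.

### 2.2. Demand-equilibria.

A circuit flow $z\ge0$ is *feasible* if $(\Delta z)_k$ lies in the domain of $\Gamma_k$ for every $k$. This restates conditions (1,2,3″,4) of [4]. A *demand-equilibrium* is a triple $(z,x,y)$ such that

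$$x=\Delta z, \tag{2}$$

$$(x_k,y_k)\in\Gamma_k\qquad\text{for } k=1,\ldots,n, \tag{3}$$

$$z_j\ge0,\quad \langle\delta^j,y\rangle\ge0,\quad z_j\langle\delta^j,y\rangle=0\qquad\text{for } j=1,\ldots,m. \tag{4}$$

### 2.3. Extremal vectors.

Theorem 5 of [4] words its conclusion differently. Let $J$ consist of the circuits whose return link has a domain other than $\{0\}$. Let $X$ be the convex cone generated by the $\delta^j$ with $j\in J$, and let $Y=\{y\mid\langle\delta^j,y\rangle\ge0\text{ for } j\in J\}$. Let $g_k$ be an indefinite integral of a single-valued selection $\gamma_k$ from $\Gamma_k$, extended to any endpoint at which the integral converges. Then $(x,y)$ is an *extremal vector* if

$$x\in X,\qquad y\in Y,\qquad \langle x,y\rangle=0,\qquad y_k\in\partial g_k(x_k)\ \text{ for every } k.$$

Every demand-equilibrium supplies such a vector. If $j\notin J$ and $i$ is the return link of circuit $j$, then $0\le z_j\le x_i=0$; hence $x\in X$. Conditions (2) and (4) give $y\in Y$ and $\langle x,y\rangle=0$. Finally, (1) and (3) show that $\gamma_k\ge y_k$ to the right of $x_k$ and $\gamma_k\le y_k$ to the left. Therefore

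$$g_k(\xi)-g_k(x_k)=\int_{x_k}^{\xi}\gamma_k(t)\,dt\ \ge\ y_k(\xi-x_k)$$

throughout the domain of $g_k$, which is the meaning of $y_k\in\partial g_k(x_k)$.

## 3. The Sheared Network.

The shear $(\xi,\eta)\mapsto(\xi+\epsilon\eta,\eta)$ carries a complete nondecreasing curve onto the graph of a continuous function. This fact is standard, and its proof is included to keep the argument self-contained.

**Lemma a.** *Let $\Gamma$ be a complete nondecreasing curve, and let $\epsilon>0$. Then $\Gamma$ is closed, and for each real $s$ there is exactly one number $f(s)$ such that*

$$(s-\epsilon f(s),\,f(s))\in\Gamma .$$

*The function $f$ is continuous and nondecreasing, and it has the same range as $\Gamma$.*

*Proof.* The closure of $\Gamma$ satisfies (1), so by completeness it equals $\Gamma$.

Fix $s$. For each $(\xi,\eta)\in\Gamma$, the numbers $t$ with $(s-\epsilon t-\xi)(t-\eta)\ge0$ form the closed interval between $\eta$ and $(s-\xi)/\epsilon$. If this interval lay strictly to the left of the one belonging to $(\xi',\eta')\in\Gamma$, we would have $\eta<\eta'$ and $\xi>\xi'$, contrary to (1). Hence the supremum $t$ of the left endpoints lies in all the intervals, and completeness gives $(s-\epsilon t,t)\in\Gamma$.

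If two points of $\Gamma$ satisfy $s=\xi+\epsilon\eta\ge\xi'+\epsilon\eta'=s'$, then (1) forces

$$0\le\epsilon(\eta-\eta')\le s-s'.$$

This gives uniqueness, monotonicity and continuity. The ranges agree because $\eta=f(\xi+\epsilon\eta)$ for every $(\xi,\eta)\in\Gamma$. q.e.d.

The sheared network has an equilibrium whether or not the original network has a feasible flow.

**Theorem 1.** *Assume* (H). *For each $\epsilon>0$ there is a triple $(z,x,y)$ that satisfies* (3), (4) *and*

$$x=\Delta z-\epsilon y. \tag{5}$$

*Proof.* Let $f_k$ be the function that Lemma a assigns to $\Gamma_k$, and define the continuously differentiable function

$$P(z)=\sum_{k=1}^n\int_0^{(\Delta z)_k}f_k(t)\,dt .$$

Since $f_k(t)\ge1$ for all large $t$, there is a constant $K$ such that $\int_0^s f_k(t)\,dt\ge s-K$ for all $s\ge0$ and all $k$. Every circuit contains a link, so $P(z)\ge\sum_j z_j-nK$ for $z\ge0$. Hence $P$ attains its minimum over the orthant $z\ge0$.

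At a minimizer $z$, put $y_k=f_k((\Delta z)_k)$ and define $x$ by (5). Condition (3) holds by the definition of $f_k$. The partial derivative $\partial P/\partial z_j=\langle\delta^j,y\rangle$ is non-negative at the minimizer, and it vanishes if $z_j>0$. This is condition (4). q.e.d.

## 4. A Boundedness Theorem.

For $\nu=1,2,\ldots$, let $(z^\nu,x^\nu,y^\nu)$ be a triple given by Theorem 1 with $\epsilon=1/\nu$. Feasibility enters the argument only in the next theorem.

**Theorem 2.** *If* (H) *holds and there is a feasible circuit flow, then the sequences $y^\nu$ and $z^\nu$ are bounded.*

*Proof.* Let $z^0$ be feasible, put $x^0=\Delta z^0$, and choose $y^0$ with $(x^0_k,y^0_k)\in\Gamma_k$ for every $k$.

Suppose that $y^\nu$ is unbounded. Pass to a subsequence along which $\|y^\nu\|\to\infty$ and $y^\nu/\|y^\nu\|$ converges to a unit vector $w$. By (4), $\langle\delta^j,w\rangle\ge0$ for every $j$, and so $\langle x^0,w\rangle\ge0$.

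If $\langle\delta^j,w\rangle>0$, then for large $\nu$ we have $\langle\delta^j,y^\nu\rangle>0$, and hence $z^\nu_j=0$ by (4). Summing over the circuits gives

$$\langle\Delta z^\nu,w\rangle=0\qquad\text{for large }\nu. \tag{6}$$

If $w_k\ne0$, then for large $\nu$ the difference $y^\nu_k-y^0_k$ is nonzero and has the sign of $w_k$, and hence $(x^\nu_k-x^0_k)w_k\ge0$ by (1). Summing over the links gives

$$\langle x^0,w\rangle\le\langle x^\nu,w\rangle\qquad\text{for large }\nu. \tag{7}$$

Also $\langle y^\nu,w\rangle>0$ for large $\nu$, because $\langle y^\nu,w\rangle/\|y^\nu\|\to1$. Relations (5), (6) and (7) now yield the contradiction

$$0\le\langle x^0,w\rangle\le\langle x^\nu,w\rangle=-\frac1\nu\langle y^\nu,w\rangle<0. \tag{8}$$

Thus the original sequence satisfies $|y^\nu_k|<M$ for some $M$ and all $k$ and $\nu$. By (H), each $\Gamma_k$ contains a point $(a_k,M)$, and (1) gives $x^\nu_k\le a_k$. For any link $k$ on circuit $j$ it follows that

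$$0\le z^\nu_j\le(\Delta z^\nu)_k=x^\nu_k+y^\nu_k/\nu\le a_k+M .$$

Hence $z^\nu$ is bounded as well. q.e.d.

## 5. The Main Existence Theorem.

It remains to remove the shear. The second assertion below is Theorem 5 of [4].

**Theorem 3.** *If* (H) *holds and there is a feasible circuit flow, then there is a demand-equilibrium. In particular, every network that satisfies the hypotheses of Hall and Peterson and has a feasible circuit flow has an extremal vector.*

*Proof.* By Theorem 2, a subsequence of $(z^\nu,y^\nu)$ converges to some $(z,y)$. Along it, $x^\nu=\Delta z^\nu-y^\nu/\nu$ converges to $x=\Delta z$, so (2) holds. Condition (3) passes to the limit because each $\Gamma_k$ is closed, and condition (4) does so by continuity. Thus $(z,x,y)$ is a demand-equilibrium. The second assertion follows from subsections 2.1 and 2.3. q.e.d.

## 6. Computational Considerations.

The existence proof is now complete. It also describes an approximation scheme, each stage of which minimizes a differentiable convex function subject only to $z\ge0$. As is usual with quadratic (Tikhonov) regularization, the costs converge without passage to a subsequence.

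**Corollary 3A.** *If* (H) *holds and there is a feasible circuit flow, then $y^\nu$ converges to the unique equilibrium cost vector of least Euclidean norm.*

*Proof.* Let $(z^*,x^*,y^*)$ be any demand-equilibrium. Conditions (1)–(5) give

$$0\le\langle x^\nu-x^*,y^\nu-y^*\rangle=-\langle\Delta z^\nu,y^*\rangle-\langle\Delta z^*,y^\nu\rangle+\frac1\nu\langle y^\nu,y^*-y^\nu\rangle\le\frac1\nu\langle y^\nu,y^*-y^\nu\rangle .$$

Every limit point $y$ of $y^\nu$ therefore satisfies $\|y^*\|^2\ge\|y\|^2+\|y^*-y\|^2$. By the proof of Theorem 3, $y$ is itself an equilibrium cost vector, so it is the unique one of least norm. A bounded sequence with only one limit point converges. q.e.d.

The network in Figure 2 of [4] shows how the shear selects a cost within a jump. A fixed demand of $4$ is shared by two parallel real links. The cost of the first jumps from $6$ to $7$ at flow $1$, and the cost of the second is $6.5$ for flows up to $5$. For $0<\epsilon\le1/10$, conditions (3)–(5) are satisfied by

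$$z=(1+6.5\epsilon,\ 3-13\epsilon),\qquad x=(4,\ 1,\ 3-19.5\epsilon),\qquad y=(-6.5,\ 6.5,\ 6.5).$$

The shear has tilted the jump into a ramp, and the minimizer rests on that ramp at height $6.5$. Letting $\epsilon$ tend to $0$ gives the equilibrium total flow $(4,1,3)$ with the same costs.
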